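\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\T}{\Theta}
\newcommand{\la}{\lambda}
\newcommand{\nb}{\overline{n}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}

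\title{Control sets and completely irreducible representations\\ of open semigroups in linear semisimple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S$ be a proper nonempty open semigroup of a noncompact connected linear semisimple Lie group $G$. The control sets of $S$ on a maximal compact subgroup $K$ single out an open subgroup $L(S)$ of the Levi subgroup attached to the flag type of $S$. We prove that the strongly continuous, completely irreducible Banach representations of $S$ are classified, up to Naimark equivalence, by the admissible dual of $L(S)$. They are exactly the irreducible representations that have an infinitesimal character. No connectedness, involution or complex structure is required of $S$. We also show that the compressions of the principal series to any two control sets on $K$ have the same character, once the parameter is moved by an element of the Weyl group. It follows that each single control set on $K$ carries all these representations of $S$ as subquotients, up to equivalence.
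\end{abstract}

\noindent\textbf{Keywords:} Control sets, open semigroups, flag type, Banach representations, admissible dual

\noindent\textbf{MSC Classification:} 22E46, 22A25, 20M30, 93B05

\section{Introduction}

This paper is about the linear actions of an open semigroup $S$ of a noncompact connected linear semisimple Lie group $G$. Examples are the matrices with positive entries, the totally positive matrices, and the interior of the semigroup of a right invariant control system satisfying the Lie algebra rank condition. The control sets of $S$ on flag manifolds were described by San Martin and Tonelli \cite{sm93,smt} through a set of simple roots $\T$, the flag type of $S$. Patr\~ao and dos Santos \cite{ps1,ps2} described the control sets on a maximal compact subgroup $K\simeq G/AN$. There a second invariant appears, namely the subgroup $C(S)$ of $M/M_0$ that preserves an invariant control set. Now $G/AN$ is also the space that carries the whole principal series, and by Harish-Chandra's subquotient theorem it accounts for all the irreducible admissible representations of $G$. This leads us to ask whether the control sets on $G/AN$ account for the representations of $S$.

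For the group itself, the completely irreducible Banach representations are classified by the work of Godement, Harish-Chandra, Fell and Langlands \cite{go,hc,fe,la}. For proper semigroups, the closest results we know concern Hilbert space representations compatible with an involution. The holomorphic ones of complex Ol'shanski\u{\i} semigroups are described by unitary highest weight modules \cite{ol,ne,kr}. Theorems of L\"uscher--Mack type continue representations of more general involutive semigroups to unitary representations of a dual group \cite{lm,mno,oe}. A general open semigroup has no involution and may be disconnected. It may also stay away from the identity and contain no compact subgroup, so that its representations have no $K$-types to start from.

Our first main result classifies the completely irreducible representations of every proper nonempty open semigroup (see Theorem \ref{thm:main}). Let $L_\T^0$ be the identity component of the Levi subgroup of type $\T$, let $M(S)\subset M$ be the preimage of $C(S)$, and put $L(S)=L_\T^0M(S)$. We give an explicit bijection
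\[
\left\{\begin{array}{c}\text{irreducible admissible}\\ \text{representations of } L(S),\\ \text{up to infinitesimal equivalence}\end{array}\right\}
\longrightarrow
\left\{\begin{array}{c}\text{completely irreducible Banach}\\ \text{representations of } S,\\ \text{up to Naimark equivalence}\end{array}\right\},
\]
where all representations are strongly continuous. The left hand side is known from the Langlands classification. Thus the two finite invariants that count the control sets on $K$ also determine the dual of $S$. We prove as well that an irreducible representation of $S$ is completely irreducible if and only if it has an infinitesimal character. We do not treat irreducible representations without one, which exist already for $\mathrm{Sl}(2,\R)$ \cite{so}, and we do not decide which representations are compatible with an involution.

The other two main results return to the control sets $\DD(u)$ on $K$. Compressing the principal series of parameter $\la$ to $\DD(u)$ gives a representation $I_{u,\la}$ of $S$. We show that $I_{u,\la}$ and $I_{1,w\la}$ have the same character, where $w$ is the class of $u$ in the Weyl group (see Theorem \ref{thm:isospectral}). We deduce that, for each fixed $u$, every completely irreducible representation of $S$ is equivalent to a subquotient of some $I_{u,\la}$ (see Theorem \ref{thm:subquotient}).

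Several classical ideas enter the proofs. We extract a representation of $L(S)$ from leading asymptotics along a ray, as Harish-Chandra, Casselman and Wallach do for groups \cite{cm,wa}. To show that a leading term exists we use a Holmgren type argument, of the kind known for Fuchsian equations \cite{bg}, together with a new property of open semigroups (see Proposition \ref{prop:words}). The role of $L(S)$ resembles that of a maximal subgroup in the Clifford--Munn--Ponizovski\u{\i} theory of finite semigroups \cite{cp}. Theorem \ref{thm:isospectral} localizes the usual computation of induced characters \cite{kn} to a control set.

The paper is organized as follows. Section \ref{sec:prelim} collects what we need about control sets, representations of semigroups and representations of reductive groups. In Section \ref{sec:main} we first construct the group $L(S)$, and then attach a representation of $S$ to each irreducible admissible representation of $L(S)$. Next we study asymptotics, which give the inverse construction and the classification. We end with the representations carried by the control sets and with examples.

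\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a noncompact connected linear semisimple Lie group with Lie algebra $\g$, and $S\neq G$ is a nonempty open subsemigroup.

\subsection{Semigroups and control sets}

A Weyl chamber $A^+=\exp\fa^+$ and a compatible Cartan involution give an Iwasawa decomposition $G=KAN$, the opposite group $N^-$, the simple roots $\Sigma$, and the half sum $\rho$ of the positive roots counted with multiplicity. Let $M$ and $M_*$ be the centralizer and the normalizer of $A$ in $K$, and let $M_0$ be their identity component. We write
\[
W=M_*/M,\qquad U=M_*/M_0,\qquad C=M/M_0,
\]
and use the same letter for an element of these groups and for a representative.

For $\T\subset\Sigma$, let $W_\T$ be the group generated by the reflections in $\T$, let $\fa_\T$ be the common kernel of the roots in $\T$, and let $L_\T=L_\T^0M$ be the centralizer of $\fa_\T$ in $G$. The corresponding opposite parabolic subgroups are $P_\T=L_\T N_\T$ and $P_\T^-=N_\T^-L_\T$. Each $g$ in the open set $N_\T^-L_\T N_\T$ factors uniquely and smoothly as
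\[
g=\nb(g)\,\ell(g)\,n(g).
\]

A point $x$ of a homogeneous space of $G$ is \emph{self-accessible} if $x\in Sx$. It then lies in a control set $D$, whose \emph{transitivity set} is the open set $D_0=Sx\cap S^{-1}x$. We shall only use transitivity sets. The first of the two results below is from \cite[Sections 3 and 4]{smt}.

\begin{proposition}\label{prop:flag}
Some Weyl chamber meets $S$. There is a set $\T\subset\Sigma$, the flag type of $S$, with the following properties for every chamber $A^+$ that meets $S$.
\begin{enumerate}
\item The origin $x_0$ of $G/MAN$ is self-accessible, and $wx_0$ belongs to its transitivity set if and only if $w\in W_\T$.
\item The $S$-orbit of the origin of $G/P_\T$ lies in the open cell, that is, $S\subset N_\T^-L_\T N_\T$.
\end{enumerate}
\end{proposition}

Let $b_0$ be the origin of $G/AN\simeq K$. The next statement combines \cite[Proposition 3.19 and Theorems 3.21 and 3.23]{ps1} with \cite[Theorem 1.3]{ps2}.

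\begin{proposition}\label{prop:K}
Suppose that $A^+$ meets $S$. For each $u\in U$ there is a control set $\DD(u)$ on $G/AN$ with $ub_0\in\DD(u)_0$, and there are no other control sets. Moreover:
\begin{enumerate}
\item If $gA^+g^{-1}$ meets $S$, then there is $c\in C$ such that $gub_0\in\DD(cu)_0$ for all $u\in U$.
\item The set $U(S)=\{u:\DD(u)=\DD(1)\}$ is a subgroup of $U$, and $\DD(u)=\DD(v)$ if and only if $U(S)u=U(S)v$.
\end{enumerate}
\end{proposition}

We put $C(S)=U(S)\cap C$ and denote by $M(S)$ its preimage in $M$.

\subsection{Representations of semigroups}

Convolution is written as juxtaposition. Elements of $G$ are regarded as point masses, and elements of the complex enveloping algebra $\mathfrak U(\g)$ as distributions supported at the identity. We denote by $\ZZ(\g)$ the center of $\mathfrak U(\g)$, and by $\D$ the convolution algebra $C_c^\infty(S)$.

A \emph{representation} of $S$ is a strongly continuous homomorphism $\pi$ from $S$ to the bounded operators on a nonzero complex Banach space $V$. It is bounded on compact sets, so $\pi(\nu)$ is defined for each compactly supported measure $\nu$ on $S$. Its \emph{coefficients} are the functions $s\mapsto\langle\pi(s)v,v'\rangle$, with $v\in V$ and $v'\in V^*$. We say that $\pi$ is
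\begin{itemize}
\item \emph{irreducible} if $\pi\neq0$ and the only closed invariant subspaces are $0$ and $V$;
\item \emph{completely irreducible} if $\pi(\D)$ is strongly dense in the algebra of all bounded operators;
\item \emph{quasisimple} if it has an infinitesimal character, that is, a character $\chi$ of $\ZZ(\g)$ with $\pi(Df)=\chi(D)\pi(f)$ for all $D\in\ZZ(\g)$ and $f\in\D$.
\end{itemize}
Two representations are \emph{Naimark equivalent} if some closed invariant subspace $\Gamma\subset V_1\oplus V_2$ is the graph of an injective operator with dense domain and dense range. For quasisimple irreducible representations, the transitivity of this relation will follow from Proposition \ref{prop:invariant}. Note that if a bounded operator $T_1\oplus T_2$ preserves such a graph, then
\begin{equation}\label{eq:graph}
T_1=0\iff T_2=0.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
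\item If $\pi$ is irreducible and $T,T'$ are nonzero bounded operators, then $T\pi(s)T'\neq0$ for some $s\in S$.
\item Two irreducible representations with a common nonzero coefficient are Naimark equivalent.
\item A completely irreducible representation is irreducible and quasisimple.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi$ is irreducible, the common kernel of the operators $\pi(s)$ is zero. Hence $\pi(S)v$ spans a dense subspace for every $v\neq0$, which gives item 1.

If $\langle\pi_1(s)v_1,v_1'\rangle=\langle\pi_2(s)v_2,v_2'\rangle$ is a nonzero function, let
\[
\Gamma=\{(x_1,x_2):\langle\pi_1(s)x_1,v_1'\rangle=\langle\pi_2(s)x_2,v_2'\rangle\text{ for all }s\in S\}.
\]
This closed invariant subspace contains $(v_1,v_2)$. By the density just noted, it has dense projections and meets $V_1$ and $V_2$ only in $0$. This is item 2.

In item 3 irreducibility is clear. For $D\in\ZZ(\g)$, the identity $\pi(Df)T\pi(f')=\pi(f)T\pi(Df')$ holds for $T\in\pi(\D)$, hence for all bounded $T$. Choose $f',y,x'$ with $\langle\pi(f')y,x'\rangle=1$, take $T=\langle\cdot,x'\rangle x$, and evaluate at $y$. We get $\pi(Df)x=\langle\pi(Df')y,x'\rangle\,\pi(f)x$ for all $x$ and $f$.
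\end{proof}

\subsection{Representations of reductive groups}\label{sec:reductive}

Let $L$ be an open subgroup of $L_\T$, with Lie algebra $\fl$, and put $K_L=K\cap L$ and $\D(L)=C_c^\infty(L)$. The \emph{admissible dual} $\widehat L$ is the set of classes of irreducible admissible $(\fl,K_L)$-modules. We use the following standard theorems of Harish-Chandra and Casselman (see \cite{hc,war,cm} and \cite[Chapters 3 and 4]{wa}).

\begin{enumerate}
\item[(H1)] Each class in $\widehat L$ is realized by an irreducible representation $\tau$, acting by right translations on a closed subspace $E$ of
\[
\{\xi:L\to\CC\ :\ \xi(xal)=a^{\zeta}\xi(l)\text{ for }x\in N^-\cap L,\ a\in A,\quad \xi|_{K_L}\in L^2(K_L)\}
\]
for some $\zeta\in\fa_\CC^*$. We fix such a realization. The kernel of $\tau$ in $\D(L)$ determines the class of $\tau$, and $\tau(\D(L))$ contains an operator of rank one.

\item[(H2)] The distributions on $L$ that are killed by a given ideal of finite codimension in $\ZZ(\fl)$, and whose left and right $K_L$-types lie in a given finite set, form a finite dimensional space of analytic functions. A nonzero function of this kind generates on the right an admissible $(\fl,K_L)$-module of finite length. This module therefore contains a nonzero coefficient of some $\tau\in\widehat L$.

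\item[(H3)] There is a homomorphism $\gamma:\ZZ(\g)\to\ZZ(\fl)$ with $D-\gamma(D)\in\n_\T^-\mathfrak U(\g)$. Let $\mathfrak h$ be a Cartan subalgebra of $\fl_\CC$. Suitably shifted Harish-Chandra isomorphisms, which preserve degrees, turn $\gamma$ into the inclusion of the Weyl invariants of $\g_\CC$ into those of $\fl_\CC$ in the symmetric algebra of $\mathfrak h$. In particular $\ZZ(\fl)$ is a finite module over $\gamma(\ZZ(\g))$.
\end{enumerate}

We need two consequences.

\begin{lemma}\label{lem:relation}
Let $Z\in\fa_\T$ and let $X_1,\dots,X_m$ be a basis of $\n_\T^-$. There are $d\geq1$, elements $D_i\in\ZZ(\g)$ and elements $B_j\in\mathfrak U(\g)$ of degree at most $d-1$ such that
\[
Z^d+\sum_{i=1}^dD_iZ^{d-i}=\sum_{j=1}^mX_jB_j .
\]
\end{lemma}

\begin{proof}
In (H3), the element $Z\in\ZZ(\fl)$ corresponds to an element $Z'$ of degree at most one. It is a root of $\prod_w(x-wZ')$, where $w$ runs over the Weyl group of $\g_\CC$. Hence $Z^d+\sum\gamma(D_i)Z^{d-i}=0$, with $\deg D_i\leq i$. So $Z^d+\sum D_iZ^{d-i}$ belongs to $\n_\T^-\mathfrak U(\g)$ and has degree at most $d$. The Poincar\'e--Birkhoff--Witt theorem gives the $B_j$.
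\end{proof}

\begin{lemma}\label{lem:prime}
Let $\I\neq\D(L)$ be a closed subspace of $\D(L)$, invariant under left and right translations. Suppose that $\I$ contains $\mathcal J\D(L)$ for an ideal $\mathcal J$ of finite codimension in $\ZZ(\fl)$, and that $\psi\D(L)\psi'\not\subset\I$ whenever $\psi,\psi'\notin\I$. Then $\I=\ker\tau$ for a unique $\tau\in\widehat L$.
\end{lemma}

\begin{proof}
The subspace $\I$ is a two-sided ideal and $\mathcal R=\D(L)/\I$ is a prime algebra. Let $e$ run over the idempotent measures on $K_L$ attached to finite sets of $K_L$-types. The union of the spaces $e\D(L)e$ is dense in $\D(L)$. So the annihilator of $\I$ contains a nonzero distribution as in (H2), and hence a nonzero coefficient of some $\tau\in\widehat L$. As $\I$ is translation invariant and $\tau$ is irreducible, $\I\subset\ker\tau$.

By (H2) and duality, each algebra $e\mathcal Re$ is finite dimensional. If it is nonzero, it is prime and therefore simple. Suppose that $\I\neq\ker\tau$. Since $\mathcal R$ is prime, its nonzero ideal $\ker\tau/\I$ meets every nonzero $e\mathcal Re$ nontrivially, and hence contains it. Then $\ker\tau$ contains all the spaces $e\D(L)e$, which is absurd. Uniqueness follows from (H1).
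\end{proof}

\section{Main Results}\label{sec:main}

From now on $\T$ is the flag type of $S$.

\subsection{The group $L(S)$}

We first place inside $S$ a ray whose centralizer is $L_\T$. The existence of elements of this type is part of the theory of the flag type \cite{smt}. We prove the form that we need.

\begin{lemma}\label{lem:ray}
There are a chamber $A^+$ meeting $S$ and an element $Z\in\cl\fa^+$ such that $\T=\{\alpha\in\Sigma:\alpha(Z)=0\}$ and $z_t=\exp(tZ)\in S$ for all $t\geq1$.
\end{lemma}

\begin{proof}
Start with any chamber meeting $S$, and fix $H$ in the open set $O=\{H\in\fa^+:e^H\in S\}$. For $w\in W_\T$, Proposition \ref{prop:flag} gives $a_w\in S\cap wMAN$ and $b_w\in S\cap MANw^{-1}$. There are then $H'_w\in\fa$ such that
\[
b_we^{kH_w}a_w\in S\cap M\exp(kw^{-1}H_w+H'_w)N
\]
for all $H_w\in O$ and all integers $k\geq1$. Take $H_w=H$ for $w\neq1$ and $H_1=H-k^{-1}\sum_wH'_w$, with $k$ large. Multiplying these elements, we obtain
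\[
s\in S\cap Me^{Z_1}N,\qquad Z_1=k\sum_{w\in W_\T}w^{-1}H .
\]
The roots in $\T$ vanish on $Z_1$, and the other simple roots are positive on it.

Let $s=s_e\exp(Z_2)s_u$ be the Jordan decomposition, so that $Z_2$ is conjugate to $Z_1$. By the Jacobson--Morozov theorem, $s_u$ is a limit of elliptic elements of the reductive centralizer of $s_e\exp(Z_2)$. Hence $s_es_u$ is a limit of elements of finite order that centralize $Z_2$. Since $S$ is open, $\exp(jZ_2)\in S$ for some $j\geq1$. The set $\{t>0:\exp(tZ_2)\in S\}$ is thus a nonempty open semigroup, and contains a half-line. Let $Z$ be a large multiple of $Z_2$. Any chamber having $z_1$ in its closure meets $S$.
\end{proof}

We fix this chamber and this $Z$. As $S\neq G$, we have $1\notin S$, so $Z\neq0$ and $\T\neq\Sigma$.

\begin{definition}
We put $L=L(S)=\{l\in L_\T:z_tl\in S\text{ for some }t\in\R\}$, and
\[
X=\cl\nb(S)\subset N_\T^-,\qquad Y=\cl n(S)\subset N_\T .
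\]
\end{definition}

\begin{proposition}\label{prop:L}
\begin{enumerate}
\item $L$ is an open subgroup of $L_\T$.
\item If $Q\subset N_\T^-L$ and $Q'\subset LN_\T$ are compact, then $z_tQ\subset S$ and $Q'z_t\subset S$ for all large $t$.
\item $X$ and $Y$ are compact, and $z_t\ell(S)\subset S$ for all large $t$. In particular $\ell(S)\subset L$.
\item $(M_*\cap L)/M_0=U(S)$ and $L=L_\T^0M(S)$. If $S$ is connected, then $L=L_\T^0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $z_t$ is central in $L_\T$, the set $L$ is an open subsemigroup of $L_\T$ containing $1$. So it contains $L_\T^0$, and it is a subgroup because $L_\T/L_\T^0$ is finite.

The condition $z_tg\in S$ is open in $g$ and persists when $t$ is increased by at least $1$. It therefore suffices to check item 2 at single points. For $x\in N_\T^-$ we have $z_txz_{-t}\to1$, so $z_tx=(z_txz_{-t}z_1)z_{t-1}\in S$ for large $t$. Then $z_{2t}lx=(z_tl)(z_tx)\in S$ for $l\in L$ and large $t$. The case of $Q'$ is symmetric.

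Choose a symmetric neighborhood $O$ of $1$ with $z_1O\subset S$ and $Oz_1\subset S$. By Proposition \ref{prop:flag}, $OS$ and $SO$ lie in $N_\T^-L_\T N_\T$. Hence the closures of the images of $S$ in the compact spaces $G/P_\T$ and $P_\T^-\backslash G$ lie in the open cells. So $X$ and $Y$ are compact. Item 3 now follows from item 2 and
\[
z_{2t}\ell(s)=\bigl(z_t\nb(s)^{-1}\bigr)\,s\,\bigl(n(s)^{-1}z_t\bigr).
\]

If $u\in M_*\cap L$ and $t$ is large, then $z_tu\in S$ sends $b_0$ to $ub_0$, and $z_tu^{-1}\in S$ sends it back. Thus $u\in U(S)$. Conversely, if $u\in U(S)$, there is $s\in S\cap uAN$, and $u\in L_\T$ by Proposition \ref{prop:flag}. Then $\ell(s)\in L\cap uL_\T^0$, so $u\in L$. Since $L_\T=L_\T^0M$, we get $L=L_\T^0M(S)$. Finally, $\ell(S)$ meets every component of $L$, so $L$ is connected if $S$ is.
\end{proof}

\begin{lemma}\label{lem:XY}
We have $YSX\subset N_\T^-LN_\T$, $n(YS)\subset n(S)$ and $\nb(SX)\subset\nb(S)$.
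\end{lemma}

\begin{proof}
Since $S$ is open, $YSX=n(S)\,S\,\nb(S)$, $YS=n(S)S$ and $SX=S\,\nb(S)$. It remains to note that $n(p)\in N_\T^-Lp$ and $\nb(p)\in pLN_\T$ for $p\in S$.
\end{proof}

The next result says that a product with enough occurrences of one letter is divisible by any prescribed element of the ray, whatever the other letters are.

\begin{proposition}\label{prop:words}
Given $a\in S$ and $t\geq1$, there is $k$ such that $(aS)^{k+1}a\subset Sz_tS$.
\end{proposition}

\begin{proof}
For $(y,x)\in Y\times X$ put $g=yax$ and, using Lemma \ref{lem:XY},
\[
a_\varepsilon(y,x)=y^{-1}\,\nb(g)\,z_{-\varepsilon}\,\ell(g)\,n(g)\,x^{-1}.
\]
This is continuous in $(\varepsilon,y,x)$ and equals $a$ when $\varepsilon=0$. By compactness we can fix $\varepsilon>0$ such that it always lies in $S$. For $p,q\in S$ we have $\ell(paq)=\ell(p)\,\ell\bigl(n(p)a\nb(q)\bigr)\,\ell(q)$, and therefore
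\[
\ell\bigl(p\,a_\varepsilon(n(p),\nb(q))\,q\bigr)=z_{-\varepsilon}\,\ell(paq).
\]
Let $s\in(aS)^{k+1}a$. Making this replacement successively at the $k$ inner occurrences of $a$, we obtain $s'\in S$ with $\ell(s)=z_{k\varepsilon}\ell(s')$.

For $p\in S$, Proposition \ref{prop:L} shows that
\begin{equation}\label{eq:return}
\nb(p)z_r=p\,\bigl(n(p)^{-1}\ell(p)^{-1}z_r\bigr)\in pS\quad\text{for large }r.
\end{equation}
Hence $Qz_r\subset S$ for each compact $Q\subset\nb(S)$ and all large $r$. By Lemma \ref{lem:XY} this applies to $Q=\nb(aX)$, which contains $\nb(aS)$. Arguing symmetrically on the other side, we find $r$, depending only on $a$, such that $\nb(aS)z_r$, $z_rn(Sa)$ and $z_r\ell(S)$ are contained in $S$. Then
\[
s=\bigl(\nb(s)z_r\bigr)\,z_{k\varepsilon-3r}\,\bigl(z_r\ell(s')\bigr)\,\bigl(z_rn(s)\bigr),
\]
and it suffices to take $k\varepsilon\geq3r+t+1$.
\end{proof}

\begin{corollary}\label{cor:nonzero}
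If $\pi$ is irreducible, then $\pi(z_t)\neq0$ for every $t\geq1$.
\end{corollary}

\begin{proof}
Choose $a$ with $\pi(a)\neq0$. By repeated use of Lemma \ref{lem:basic}(1), each set $(aS)^{k+1}a$ contains an element on which $\pi$ does not vanish.
\end{proof}

\subsection{The representations $\pi_\tau$}

Let $(\tau,E)\in\widehat L$. Since $Z\in\ZZ(\fl)$, we have $\tau(z_t)=e^{\mu t}$ for some $\mu\in\CC$. Let $\mathcal H_\tau$ be the Hilbert space of measurable functions
\[
\phi:N_\T^-LS\to E,\qquad\phi(xlg)=\tau(l)\phi(g)\quad(x\in N_\T^-,\ l\in L),
\]
that are square integrable on the open and relatively compact subset $n(S)$ of $N_\T$. Restriction identifies $\mathcal H_\tau$ with $L^2(n(S),E)$, and we regard $E$ as the subspace of constant functions.

The semigroup $S$ acts on $\mathcal H_\tau$ by right translations $R(s)$. This action is a quotient of the restriction to $S$ of the representation of $G$ induced by $\tau$ from $N_\T^-L$. Hence it is strongly continuous and quasisimple, and $R(f)\phi$ is continuous for $f\in\D$.

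\begin{proposition}\label{prop:construction}
The closed span $V_\tau$ of $R(S)E$ is contained in every nonzero closed invariant subspace of $\mathcal H_\tau$. The representation $\pi_\tau$ of $S$ on $V_\tau$ is therefore irreducible and quasisimple.
\end{proposition}

\begin{proof}
If $\xi\in\mathcal H_\tau$ is continuous, $l\in L$ and $z_tl\in S$, then
\begin{equation}\label{eq:contract}
e^{-\mu t}\bigl(R(z_tl)\xi\bigr)(y)=\tau(l)\,\xi(l^{-1}z_{-t}yz_tl)\longrightarrow\tau(l)\xi(1)\qquad(t\to\infty),
\end{equation}
uniformly for $y\in n(S)$ and for $l$ in compact sets. Let $V$ be closed and invariant, and let $0\neq\phi\in V$. Then $\phi$ is not almost everywhere zero on $S$. So for some $f\in\D$ the function $\xi=R(f)\phi\in V$ satisfies $\xi(1)=\int f\phi\neq0$, and \eqref{eq:contract} gives $V\cap E\neq0$. On $E$ the operator $R(z_tl)$ equals $e^{\mu t}\tau(l)$. Hence $V\cap E$ is invariant under $\tau$, and $E\subset V$.
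\end{proof}

\subsection{Asymptotics along the ray}

In this subsection $\pi$ is an arbitrary irreducible quasisimple representation of $S$, with infinitesimal character $\chi$. We shall attach to it an element of $\widehat L$. For $f',f\in\D$ and $t\geq1$ put
\[
F_{f',f}(t)=\pi(f'z_tf).
\]
This function is smooth in the operator norm, and $\partial F_{f',f}=F_{f',Zf}$, where $\partial=d/dt$. Write
\[
\ord F=\limsup_{t\to\infty}\frac1t\log\|F(t)\|,\qquad\omega=\sup_{f',f\in\D}\ord F_{f',f}.
\]
Since $\|\pi(z_t)\|$ grows at most exponentially, $\omega<+\infty$. Let $r>\omega$ and let $Q\subset S$ be compact. The Banach--Steinhaus theorem for bilinear maps on Fr\'echet spaces gives $\kappa$ and $q$ such that
\begin{equation}\label{eq:uniform}
\|F_{f',f}(t)\|\leq\kappa\,e^{rt}\,\|f'\|_{C^q}\|f\|_{C^q}
\end{equation}
for all $t\geq1$ and all $f',f$ supported in $Q$.

Choose a basis $X_1,\dots,X_m$ of $\n_\T^-$ with $[Z,X_j]=-\beta_jX_j$, and let $\beta=\min\beta_j>0$. Then $z_tX_j=e^{-\beta_jt}X_jz_t$. With the notation of Lemma \ref{lem:relation} and $p(x)=x^d+\sum\chi(D_i)x^{d-i}$, we obtain
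\begin{equation}\label{eq:ode}
p(\partial)F_{f',f}=\sum_{j=1}^me^{-\beta_jt}F_{f'X_j,\,B_jf}.
\end{equation}

\begin{proposition}\label{prop:holmgren}
We have $\omega>-\infty$.
\end{proposition}

\begin{proof}
Suppose that $\omega=-\infty$, and write $|F|_r=\sup_{t\geq1}e^{rt}\|F(t)\|$. Let $b$ bound the moduli of the roots of $p$. If $F$ and $\partial F$ decay faster than every exponential and $|\zeta|\leq b<r$, then
\[
F(t)=-\int_t^\infty e^{\zeta(t-t')}\,(\partial-\zeta)F(t')\,dt',
\]
so $|F|_r\leq(r-b)^{-1}|(\partial-\zeta)F|_r$. Applying this to each root of $p$ and using \eqref{eq:ode}, we get
\[
|F_{f',f}|_r\leq(r-b)^{-d}\sum_j|F_{f'X_j,\,B_jf}|_{r-\beta}.
\]
Let $Q\subset S$ be a closed ball around $z_1$ in an analytic chart. We iterate this inequality for $r=b+k\beta,\dots,b+\beta$, and then use \eqref{eq:uniform} with the exponent $-b$. For $f',f$ supported in $Q$ this yields
\begin{equation}\label{eq:iterate}
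|F_{f',f}|_{b+k\beta}\leq\frac{\kappa\,m^k}{(\beta^kk!)^d}\,\max_{j_1,\dots,j_k}\|f'X_{j_1}\cdots X_{j_k}\|_{C^q}\,\|B_{j_k}\cdots B_{j_1}f\|_{C^q},
\end{equation}
where $\kappa$ and $q$ do not depend on $k$.

We now use Ehrenpreis cutoff functions (see \cite[Theorem 1.4.2 and the proof of Theorem 8.6.1]{ho}). There are smooth functions $0\leq\eta_k\leq1$, supported in $Q$ and equal to $1$ on a fixed neighborhood of $z_1$, such that $|\partial^\alpha\eta_k|\leq(\kappa_0k)^{|\alpha|}$ for $|\alpha|\leq dk+q$. A product of $j$ analytic vector fields from a fixed finite set has the form $\sum_{|\alpha|\leq j}c_\alpha\partial^\alpha$, with $|c_\alpha|\leq\kappa_1^j\,j^{\,j-|\alpha|}$ on $Q$.

Take $f'=\eta_k\varphi'$ and $f=\eta_k\varphi$, where $\varphi',\varphi$ are polynomials in the chart. Since $\deg B_j\leq d-1$, the maximum in \eqref{eq:iterate} is at most $\kappa_{\varphi',\varphi}\,\kappa_2^k\,k^{dk+2q}$, where $\kappa_2$ does not depend on the polynomials. As $k^k\leq e^kk!$, we conclude that
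\[
\|F_{\eta_k\varphi',\,\eta_k\varphi}(t)\|\leq\kappa'_{\varphi',\varphi}\,k^{2q}\,\bigl(\kappa_3e^{-\beta t}\bigr)^k,
\]
again with $\kappa_3$ independent of the polynomials.

Fix $t\geq1$ with $\kappa_3e^{-\beta t}<1$, and let $\eta$ be the weak$^*$ limit in $L^\infty(Q)$ of a subsequence of $(\eta_k)$. For all $v\in V$, $v'\in V^*$ and all polynomials $\varphi',\varphi$, we get
\[
\int_Q\int_Q\eta(g')\eta(g)\,\varphi'(g')\varphi(g)\,\langle\pi(g'z_tg)v,v'\rangle\,dg'\,dg=0.
\]
By the Weierstrass theorem, $\langle\pi(g'z_tg)v,v'\rangle=0$ for $g'$ and $g$ near $z_1$. Thus $\pi(z_{t+2})=0$, which contradicts Corollary \ref{cor:nonzero}.
\end{proof}

For $h\in\D$, let $\ell_*h$ be the image under $\ell$ of the measure $h(s)\,ds$. It belongs to $\D(L)$, because $\ell:S\to L$ is a submersion. If $\nu$ is a compactly supported measure on $L$, then $z_{t_0}\nu$ is supported in $S$ for large $t_0$. We shall use repeatedly that, for large $t$,
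\begin{equation}\label{eq:shift}
\pi(f'z_t\nu f)=F_{f',\,z_{t_0}\nu f}(t-t_0)=F_{f'z_{t_0}\nu,\,f}(t-t_0).
\end{equation}

\begin{lemma}\label{lem:estimate}
For $f',h,f\in\D$, the function $t\mapsto\pi(f'z_thz_tf)-\pi(f'z_{2t}(\ell_*h)f)$ has order at most $2\omega-\beta$.
\end{lemma}

\begin{proof}
For $s$ in the support of $h$ we have $z_tsz_t=x_tz_{2t}\ell(s)y_t$, where $x_t=z_t\nb(s)z_{-t}$ and $y_t=z_{-t}n(s)z_t$ are at distance $O(e^{-\beta t})$ from $1$. For large $t$, the functions $f'x_t-f'$ and $y_tf-f$ are supported in a fixed compact subset of $S$, and they are $O(e^{-\beta t})$ in every $C^q$ norm. By \eqref{eq:shift} and \eqref{eq:uniform},
\[
\pi(f'z_tsz_tf)-\pi(f'z_{2t}\ell(s)f)=O(e^{(2r-\beta)t})
\]
for every $r>\omega$, uniformly in $s$. Now integrate against $h$.
\end{proof}

\begin{proposition}\label{prop:limit}
There is $\mu\in\CC$ such that the limits
\[
\Phi(f',\nu,f)=\lim_{t\to\infty}e^{-\mu t}\pi(f'z_t\nu f)
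\]
exist in norm for all $f',f\in\D$ and all compactly supported measures $\nu$ on $L$, and $\Phi(\cdot,\delta_1,\cdot)\neq0$. Moreover, for $h_1,h_2\in\D$ and $s\in S$,
\begin{equation}\label{eq:product}
\Phi(f',\nu,h_1)\,\pi(s)\,\Phi(h_2,\nu',f)=\Phi\bigl(f',\,\nu\,\ell_*(h_1sh_2)\,\nu',\,f\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $\omega_1=\omega-\beta/4$. Let $\mathcal P$ be the set of polynomials $P$ such that $\ord P(\partial)F_{f',f}\leq\omega_1$ for all $f',f$. It is an ideal, it contains $p$ by \eqref{eq:ode}, and it does not contain $1$ because $\omega$ is finite. Let $p_0$ be its monic generator. For a root $\mu$ of $p_0$, put $p_\mu=p_0/(x-\mu)$, which is not in $\mathcal P$. We have
\[
\partial\bigl(e^{-\mu t}p_\mu(\partial)F_{f',f}\bigr)=e^{-\mu t}p_0(\partial)F_{f',f}.
\]
If $\re\mu\leq\omega_1$, integration from $1$ would give $p_\mu\in\mathcal P$. So $\re\mu>\omega_1$, the right hand side is integrable, and
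\[
\Phi_\mu(f',f)=\lim_{t\to\infty}e^{-\mu t}p_\mu(\partial)F_{f',f}(t)
\]
exists in norm. These limits are not all zero, since otherwise integration from $\infty$ would give $p_\mu\in\mathcal P$.

Let $\mu,\mu'$ be roots of $p_0$ and put $h=h_1sh_2$. Since $Z$ is centralized by $L$ and $2\omega-\beta<2\omega_1<\re(\mu+\mu')$, Lemma \ref{lem:estimate} gives
\begin{align}
\Phi_\mu(f',h_1)\,\pi(s)\,\Phi_{\mu'}(h_2,f)
&=\lim_{t\to\infty}e^{-(\mu+\mu')t}\,\pi\bigl(f'p_\mu(Z)\,z_thz_t\,p_{\mu'}(Z)f\bigr)\notag\\
&=\lim_{t\to\infty}e^{-(\mu+\mu')t}\,\pi\bigl(f'z_{2t}\,(p_\mu p_{\mu'})(Z)\,(\ell_*h)f\bigr).\label{eq:two}
\end{align}
If $\deg p_0\geq2$, we can choose $\mu,\mu'$ so that $(x-\mu)(x-\mu')$ divides $p_0$. Then $p_\mu p_{\mu'}\in\mathcal P$, so \eqref{eq:two} vanishes for all $f',h_1,s,h_2,f$. This contradicts Lemma \ref{lem:basic}(1). Hence $p_0=x-\mu$ and $p_\mu=1$. The statement for $\nu=\nu'=\delta_1$ now follows from \eqref{eq:two}, and the general case follows by \eqref{eq:shift}.
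\end{proof}

The number $\mu$ is unique, even if only strong convergence is required. Indeed, if $\mu'$ had the same property, both $e^{(\mu-\mu')t}$ and $e^{(\mu'-\mu)t}$ would converge.

\begin{proposition}\label{prop:leading}
There is a unique $\tau(\pi)\in\widehat L$ whose kernel is
\[
\I=\{\psi\in\D(L):\Phi(f',\psi,f)=0\text{ for all }f',f\in\D\}.
\]
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma \ref{lem:prime}. By the Banach--Steinhaus theorem, $\Phi(f',\delta_1,f)$ is continuous in $f$. By \eqref{eq:shift}, $\I$ is then closed and invariant under left and right translations. Letting $\psi$ run through an approximate identity, we see that $\I\neq\D(L)$.

For $D\in\ZZ(\g)$ we have $D-\gamma(D)\in\n_\T^-\mathfrak U(\g)$. As in \eqref{eq:ode}, it follows that $F_{f',(\gamma(D)-\chi(D))f}$ has order at most $\omega-\beta<\re\mu$. So $(\gamma(D)-\chi(D))\D(L)\subset\I$. By (H3), the elements $\gamma(D)-\chi(D)$ generate an ideal of finite codimension in $\ZZ(\fl)$.

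Finally, if $\psi,\psi'\notin\I$, then Lemma \ref{lem:basic}(1) and \eqref{eq:product} give $h\in\D$ with $\psi\,(\ell_*h)\,\psi'\notin\I$.
\end{proof}

\subsection{Classification of the representations}

We now show that $\tau(\pi)$ is a complete invariant.

\begin{proposition}\label{prop:invariant}
Let $\pi,\pi_1,\pi_2$ be irreducible and quasisimple.
\begin{enumerate}
\item The norm closure of $\pi(\D)$ contains an idempotent of rank one, and $\pi$ is completely irreducible.
\item $\pi_1$ and $\pi_2$ are Naimark equivalent if and only if $\tau(\pi_1)=\tau(\pi_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\tau=\tau(\pi)$. Choose $\psi\in\D(L)$ such that $\tau(\psi)$ has rank one, and then $f',f$ such that $T=\Phi(f',\psi,f)\neq0$. For $\nu\in\D(L)$ we have $\psi\nu\psi-\tr\bigl(\tau(\psi\nu)\bigr)\psi\in\ker\tau$. So \eqref{eq:product} gives
\begin{equation}\label{eq:rankone}
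T\pi(s)T=\theta(s)T,\qquad\text{where }\theta(s)=\tr\tau\bigl(\psi\,\ell_*(fsf')\bigr).
\end{equation}
By Lemma \ref{lem:basic}(1), $\theta\neq0$. Let $v\neq0$ be in the range of $T$. By \eqref{eq:rankone}, $T$ maps the dense span of $\pi(S)v$ into $\CC v$. Hence $T=\langle\cdot,v'\rangle v$ for some $v'\in V^*$, and $\theta(s)=\langle\pi(s)v,v'\rangle$ is a coefficient of $\pi$.

If $\theta(s)\neq0$, then $\theta(s)^{-1}T\pi(s)$ is an idempotent of rank one in the norm closure of $\pi(\D)$. This closure also contains all the operators
\[
\pi(h)T\pi(h')=\langle\cdot,\pi(h')^*v'\rangle\,\pi(h)v,\qquad h,h'\in\D.
\]
The vectors $\pi(h)v$ are dense in $V$, and the functionals $\pi(h')^*v'$ form a subspace that separates points. So sums of these operators approximate any linear map on any finite dimensional subspace. This proves item 1.

Suppose that $\tau(\pi_1)=\tau(\pi_2)$, and use the same $\psi$ for both. The bilinear maps $\Phi_1(\cdot,\psi,\cdot)$ and $\Phi_2(\cdot,\psi,\cdot)$ are nonzero, so there is a pair $(f',f)$ at which neither vanishes. The function $\theta$ in \eqref{eq:rankone} is then a common nonzero coefficient, and Lemma \ref{lem:basic}(2) applies.

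Conversely, let $\Gamma$ be a graph giving an equivalence. We may assume that $\re\mu_1\geq\re\mu_2$, and choose $t_j\to\infty$ such that $e^{(\mu_2-\mu_1)t_j}$ has a limit $\epsilon$. Then $\Gamma$ is invariant under all the operators $\Phi_1(f',\psi,f)\oplus\epsilon\,\Phi_2(f',\psi,f)$, with $\psi\in\D(L)$. By \eqref{eq:graph}, $\epsilon\neq0$ and $\I_1=\I_2$.
\end{proof}

We arrive at the first main result. It is the counterpart, for open semigroups, of Harish-Chandra's description of the completely irreducible representations of $G$.

\begin{theorem}\label{thm:main}
Let $S$ be a proper nonempty open semigroup of a noncompact connected linear semisimple Lie group, with flag type $\T$, and let $L(S)=L_\T^0M(S)$. For a strongly continuous irreducible Banach representation $\pi$ of $S$, the following conditions are equivalent.
\begin{enumerate}
\item $\pi$ is completely irreducible.
\item $\pi$ is quasisimple.
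\item $\pi$ is Naimark equivalent to $\pi_\tau$ for some $\tau\in\widehat{L(S)}$.
\end{enumerate}
The map $\tau\mapsto\pi_\tau$ is a bijection from $\widehat{L(S)}$ onto the set $\widehat S$ of Naimark equivalence classes of completely irreducible representations of $S$. Its inverse is $\pi\mapsto\tau(\pi)$.
\end{theorem}

\begin{proof}
Conditions 1 and 2 are equivalent by Lemma \ref{lem:basic}(3) and Proposition \ref{prop:invariant}(1). Condition 3 implies condition 2, by \eqref{eq:graph} applied to the action of $Df-\chi(D)f$, where $\chi$ is the infinitesimal character of $\pi_\tau$. In view of Proposition \ref{prop:invariant}(2), everything else follows once we know that $\tau(\pi_\tau)=\tau$.

Let $\tau(z_t)=e^{\mu t}$ and $\phi\in V_\tau$. By \eqref{eq:contract}, for each compactly supported measure $\nu$ on $L$,
\[
\lim_{t\to\infty}e^{-\mu t}\pi_\tau(f'z_t\nu f)\phi=\pi_\tau(f')\,\tau(\nu)\bigl[(\pi_\tau(f)\phi)(1)\bigr].
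\]
The vectors $(\pi_\tau(f)\phi)(1)$ are dense in $E$, as one sees by taking $\phi\in E$ and letting $f$ approach the point mass at $z_1$. Also, the operators $\pi_\tau(f')$ have no common kernel. So the limit vanishes for all $f',f,\phi$ exactly when $\tau(\nu)=0$. Hence $\mu$ is the exponent of Proposition \ref{prop:limit}, and $\I=\ker\tau$.
\end{proof}

Together with Proposition \ref{prop:L}(4), this gives the following.

\begin{corollary}
If $S$ is connected, then $\widehat S$ is parametrized by the admissible dual of $L_\T^0$, which depends only on the flag type.
\end{corollary}

\subsection{Representations carried by the control sets}

For $\la\in\fa_\CC^*$, let $I_\la$ be the representation of $G$ by left translations on the functions satisfying $\phi(gan)=a^{-\la-\rho}\phi(g)$ that are square integrable on $K$. Its space is $L^2(K)$. Let $\mathbf 1_u$ be the indicator function of $\DD(u)_0\subset K$. If $s,s'\in S$ and both $x$ and $ss'x$ lie in $\DD(u)_0$, then so does $s'x$. Therefore
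\[
I_{u,\la}(s)=\mathbf 1_u\,I_\la(s)\,\mathbf 1_u
\]
defines a representation of $S$ on $L^2(\DD(u)_0)$. The second main result says that every control set, invariant or not, has the same spectral data as $\DD(1)$.

\begin{theorem}\label{thm:isospectral}
Let $u\in U$, let $w$ be its class in $W$, and let $\la\in\fa_\CC^*$. For every $f\in\D$, the operators $I_{u,\la}(f)$ and $I_{1,w\la}(f)$ are of trace class and have the same trace. They also have the same nonzero eigenvalues, with the same algebraic multiplicities.
\end{theorem}

\begin{proof}
The operator $I_\la(f)$ has the smooth kernel
\[
(k,k')\mapsto\int_A\int_Nf(kank'^{-1})\,a^{\la+\rho}\,dn\,da .
\]
So it is of trace class, and $\tr I_{u,\la}(f)$ is the integral over $\DD(u)_0$ of the diagonal of this kernel. For regular $a\in A$ we have Harish-Chandra's formula (see \cite[Chapter X]{kn})
\[
a^\rho\int_Nf(kank^{-1})\,dn=\Delta(a)\int_Nf(knan^{-1}k^{-1})\,dn,
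\]
where $\Delta(a)=\prod_{\alpha>0}|a^{\alpha/2}-a^{-\alpha/2}|^{\dim\g_\alpha}$ is $W$-invariant. Since $dk\,dn$ is the invariant measure on $G/A$ and $knb_0=kb_0$,
\[
\tr I_{u,\la}(f)=\int_Aa^\la\Delta(a)\int_{G/A}f(gag^{-1})\,\mathbf 1_u(gb_0)\,d(gA)\,da .
\]
The measure preserving substitution $(g,a)\mapsto(gu,u^{-1}au)$ turns this into
\begin{equation}\label{eq:trace}
\tr I_{u,\la}(f)=\int_Aa^{w\la}\Delta(a)\int_{G/A}f(gag^{-1})\,\mathbf 1_u(gub_0)\,d(gA)\,da .
\end{equation}

Suppose that $a$ is regular and $gag^{-1}\in S$. Choose $v\in M_*$ with $vav^{-1}\in A^+$. Applying Proposition \ref{prop:K}(1) to $gv^{-1}$, we find $c\in C$ such that
\[
gb_0\in\DD(cv)_0\qquad\text{and}\qquad gub_0\in\DD(cvu)_0 .
\]
By Proposition \ref{prop:K}(2), both $\DD(cv)=\DD(1)$ and $\DD(cvu)=\DD(u)$ are equivalent to $cv\in U(S)$. Hence $\mathbf 1_u(gub_0)=\mathbf 1_1(gb_0)$, and \eqref{eq:trace} equals $\tr I_{1,w\la}(f)$.

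Applying this to the convolution powers of $f$, we see that all powers of the two operators have the same trace. So their Fredholm determinants coincide.
\end{proof}

In particular, the rate at which a random walk leaves a control set can be read off from an operator on an invariant control set.

\begin{corollary}
Let $f\in\D$ be a probability density. Let $x,s_1,s_2,\dots$ be independent, with $x$ uniformly distributed in $\DD(u)_0$ and each $s_i$ of density $f$. Then
\[
\lim_{k\to\infty}\mathrm{Prob}\bigl(s_k\cdots s_1x\in\DD(u)_0\bigr)^{1/k}
\]
exists and is the spectral radius of $I_{1,w\rho}(f)$.
\end{corollary}

\begin{proof}
The representation $I_\rho$ is the action on densities. So the probability is proportional to $\langle T^k1,1\rangle$, where $T=I_{u,\rho}(f)$. As $T$ has a bounded nonnegative kernel, $\|T^{k+2}\|\leq\kappa\langle T^k1,1\rangle\leq\kappa'\|T^k\|$. The limit is thus the spectral radius of $T$, and Theorem \ref{thm:isospectral} applies.
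\end{proof}

The third main result is a subquotient theorem in which one control set, chosen at will, replaces the whole of $K$.

\begin{theorem}\label{thm:subquotient}
Fix $u\in U$, with class $w$ in $W$.
\begin{enumerate}
\item For every $\la$, the representations $I_{u,\la}$ and $I_{1,w\la}$ have the same completely irreducible subquotients, up to Naimark equivalence.
\item Every completely irreducible representation of $S$ is Naimark equivalent to an irreducible subquotient of $I_{u,\la}$ for some $\la\in\fa_\CC^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the two representations in item 1 $\sigma_1$ and $\sigma_2$, in either order. Let $\mathcal B$ be the closure of $(\sigma_1\oplus\sigma_2)(\D)$ in the trace norm. This algebra is stable under left and right multiplication by $S$, and it acts on every subquotient of $\sigma_1$ or $\sigma_2$. By Theorem \ref{thm:isospectral}, $\tr\sigma_1(b)=\tr\sigma_2(b)$ for all $b\in\mathcal B$.

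Let $\pi$ be a completely irreducible subquotient of $\sigma_1$. By Proposition \ref{prop:invariant}(1), some $\pi(f)$ is close enough to an idempotent of rank one to have a nonzero eigenvalue. The Riesz projection of $b=(\sigma_1\oplus\sigma_2)(f)$ at this eigenvalue is the product of $b$ and a norm limit of polynomials in $b$. So it is an idempotent of $\mathcal B$, of finite rank, on which $\pi$ does not vanish. Among the idempotents $e\in\mathcal B$ with $\pi(e)\neq0$, choose one of least rank. The finite dimensional algebra $e\mathcal Be$ has no idempotents other than $0$ and $e$. It therefore has a character $\epsilon$ whose kernel is nilpotent. The equality of traces gives $\sigma_2(e)\neq0$.

Choose $v\neq0$ in the range of $\sigma_2(e)$ that is killed by $\ker\epsilon$, and put
\[
V'=\cl(\mathcal Bv),\qquad V''=\{x\in V':e\mathcal Bx=0\}.
\]
These subspaces are closed and $S$-invariant, $v\in V'\setminus V''$, and $eV'=\CC v$. A closed invariant subspace of $V'$ that is not contained in $V''$ contains $v$. Hence $V'/V''$ is irreducible. Since $e\,s\,v=\epsilon(ese)v$ and $eV''=0$, the function $s\mapsto\epsilon(ese)$ is a coefficient of $V'/V''$. It is nonzero because $\epsilon(e)=1$. Taking a nonzero vector in the range of $\pi(e)$ that is killed by $\ker\epsilon$, we see that it is also a coefficient of $\pi$. Item 1 follows from Lemma \ref{lem:basic}(2) and Theorem \ref{thm:main}.

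By item 1 and Theorem \ref{thm:main}, it now suffices to embed each $\pi_\tau$ in $I_{u_0,\la}$ for some $u_0$ and $\la$. Let $u_0$ represent the longest element $w_0$ of $W$, so that $N^-A$ is the isotropy group of $u_0b_0$. By \eqref{eq:return}, for each $s\in S$ there is $s'\in S$ with $ss'\in N^-A$, that is, $s^{-1}u_0b_0=s'u_0b_0$. Therefore
\[
\DD(u_0)_0=S^{-1}u_0b_0 .
\]
Next, $LS\subset AS$ by the definition of $L$, so $N_\T^-LS=N^-AS$. By (H1) and induction in stages, $\mathcal H_\tau$ is isomorphic to a closed invariant subspace of the space of functions on $N^-AS$ that satisfy
\[
\phi(xag)=a^\zeta\phi(g)\qquad(x\in N^-,\ a\in A)
\]
and are square integrable on $K\cap N^-AS$. The two norms are equivalent because $Y$ is compact. Finally, sending $\phi$ to the function $g\mapsto\phi(u_0g^{-1})$ identifies this space with the space of $I_{u_0,\la}$, where $\la=w_0\zeta-\rho$.
\end{proof}

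\subsection{Examples}

\begin{example}
Let $S$ be the semigroup of matrices in $\mathrm{Sl}(n,\R)$ with positive entries. Let $J$ be the matrix with all entries equal to $1/n$, and let $Z=nJ-\mathrm{Id}$. Then
\[
z_t=e^{(n-1)t}J+e^{-t}(\mathrm{Id}-J)\in S\qquad(t>0).
\]
An element $l$ of the centralizer of $Z$ is determined by its restriction $B\in\mathrm{Gl}(n-1,\R)$ to $\ker J$, and $e^{-(n-1)t}z_tl\to(\det B)^{-1}J$. So $z_tl\in S$ for large $t$ exactly when $\det B>0$. By Proposition \ref{prop:flag}(1), $W_\T$ contains the stabilizer of $Z$ in $W$. This stabilizer is a maximal parabolic subgroup of $W$, so $Z$ is as in Lemma \ref{lem:ray}. We conclude that $\widehat S$ is the admissible dual of
\[
L(S)\simeq\{B\in\mathrm{Gl}(n-1,\R):\det B>0\}.
\]

For $n=2$ we get $\widehat S\simeq\CC$. The representation with exponent $\mu$ acts on functions on the positive quadrant that are homogeneous of degree $\mu$. When $\mu$ is a nonnegative integer, $V_\tau$ is the space of homogeneous polynomials of degree $\mu$.

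For $n=3$ we get $\widehat S\simeq\CC\times\widehat{\mathrm{Sl}(2,\R)}$. In particular, the discrete series of $\mathrm{Sl}(2,\R)$ produce completely irreducible representations of the positive $3\times3$ matrices. This semigroup has six control sets on $\mathrm{SO}(3)$ \cite[Example 3.28]{ps1}, and each of them carries the whole of $\widehat S$.
\end{example}

\begin{example}
Let $S'$ consist of the matrices in $\mathrm{Sl}(n,\R)$ whose entries are all positive or all negative. The same computation shows that $S'$ has the flag type of the previous example, while $L(S')\simeq\mathrm{Gl}(n-1,\R)$. For $n=2$ we get $\widehat{S'}\simeq\CC\times\{\pm1\}$. So the flag type alone does not determine $L(S)$, and the control sets on $K$ are needed.
\end{example}

\begin{example}
Let $S$ be the semigroup of matrices in $\mathrm{Sl}(n,\R)$ all of whose minors are positive. By the Gantmacher--Krein theorem, its elements have positive and simple eigenvalues. Hence $Z$ is regular and $L(S)=A$. Thus $\widehat S\simeq\fa_\CC^*\simeq\CC^{n-1}$. In contrast with the spherical representations of $G$, distinct parameters in one Weyl group orbit always give inequivalent representations.
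\end{example}

\begin{thebibliography}{99}

\bibitem{bg} M.S. Baouendi, C. Goulaouic, Cauchy problems with characteristic initial hypersurface, Comm. Pure Appl. Math. 26 (1973), 455--475.

\bibitem{cm} W. Casselman, D. Mili\v{c}i\'c, Asymptotic behavior of matrix coefficients of admissible representations, Duke Math. J. 49 (1982), 869--930.

\bibitem{cp} A.H. Clifford, G.B. Preston, \emph{The Algebraic Theory of Semigroups}, Vol. I, Amer. Math. Soc., 1961.

\bibitem{fe} J.M.G. Fell, Non-unitary dual spaces of groups, Acta Math. 114 (1965), 267--310.

\bibitem{go} R. Godement, A theory of spherical functions I, Trans. Amer. Math. Soc. 73 (1952), 496--556.

\bibitem{hc} Harish-Chandra, Representations of a semisimple Lie group on a Banach space I, Trans. Amer. Math. Soc. 75 (1953), 185--243; Representations of semisimple Lie groups II, ibid. 76 (1954), 26--65.

\bibitem{ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

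\bibitem{kn} A.W. Knapp, \emph{Representation Theory of Semisimple Groups}, Princeton Univ. Press, 1986.

\bibitem{kr} B. Kr\"otz, On the dual of complex Ol'shanski\u{\i} semigroups, arXiv:math/0006200.

\bibitem{la} R.P. Langlands, On the classification of irreducible representations of real algebraic groups, in \emph{Representation Theory and Harmonic Analysis on Semisimple Lie Groups}, Amer. Math. Soc., 1989, 101--170.

\bibitem{lm} M. L\"uscher, G. Mack, Global conformal invariance in quantum field theory, Comm. Math. Phys. 41 (1975), 203--234.

\bibitem{mno} S. Merigon, K.-H. Neeb, G. \'Olafsson, Integrability of unitary representations on reproducing kernel spaces, arXiv:1406.2681.

\bibitem{ne} K.-H. Neeb, Holomorphic representation theory II, Acta Math. 173 (1994), 103--133.

\bibitem{oe} D. Oeh, Analytic extensions of representations of $*$-subsemigroups without polar decomposition, arXiv:1812.10751.

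\bibitem{ol} G.I. Ol'shanski\u{\i}, Invariant cones in Lie algebras, Lie semigroups, and the holomorphic discrete series, Funct. Anal. Appl. 15 (1981), 275--285.

\bibitem{ps1} M. Patr\~ao, L. dos Santos, Control sets on maximal compact subgroups, arXiv:2305.07674.

\bibitem{ps2} M. Patr\~ao, L. dos Santos, Order of dynamical and control systems on maximal compact subgroups, arXiv:2507.18843.

\bibitem{sm93} L.A.B. San Martin, Invariant control sets on flag manifolds, Math. Control Signals Systems 6 (1993), 41--61.

\bibitem{smt} L.A.B. San Martin, P.A. Tonelli, Semigroup actions on homogeneous spaces, Semigroup Forum 50 (1995), 59--88.

\bibitem{so} W. Soergel, An irreducible not admissible Banach representation of $\mathrm{SL}(2,\R)$, Proc. Amer. Math. Soc. 104 (1988), 1322--1324.

\bibitem{wa} N.R. Wallach, \emph{Real Reductive Groups I}, Academic Press, 1988.

\bibitem{war} G. Warner, \emph{Harmonic Analysis on Semi-Simple Lie Groups I, II}, Springer, 1972.

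\end{thebibliography}

\end{document}
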